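# Beyond Finite Rank: A Universal Family of Rooted Motifs for Latent Position Identifiability in Graphon Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The rooted motif signature of a latent position lists the densities of small subgraphs attached to it. Such signatures are known to determine connectivity profiles under spectral assumptions, and to fail on graphons with symmetries. We show that failure always requires an exceptional latent distribution: for every graphon and almost every latent density, rooted paths determine the connectivity profiles. Our main result replaces this infinite family by a finite, universal one. If the profiles form a set of Hausdorff dimension at most $d$, then $2d+2$ explicit rooted trees of depth at most two suffice for almost every latent density, with no assumption on rank, spectrum or smoothness. For a Lipschitz graphon on $[0,1]$, these are four motifs with at most five nodes. No family of $d$ motifs has this property. The signatures can be computed in linear time. They yield a canonical representative of the graphon that can be estimated from one graph with diverging average degree.

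## 1. Introduction

In a graphon model, node $i$ carries a hidden position $U_i$, and two nodes are joined with probability $W(U_i,U_j)$. Relabelling the positions does not change the law of the graph, so the latent space has no preferred coordinates (Borgs et al., 2010). The usual remedy is to take the expected degree as a coordinate (Chan and Airoldi, 2014). This requires the degree function to be injective, which is impossible for a continuous graphon on a latent cube of dimension two or more.

Sogan and Rebafka (2026) propose to use several rooted motif densities as coordinates. They prove that $m$ rooted paths determine the connectivity profile $W(u,\cdot)$ when $W$ has rank $m$, its nonzero eigenvalues are simple, and none of the corresponding eigenfunctions is orthogonal to the constants. Bickel et al. (2011) used the same spectral hypothesis to identify a graphon from its iterated degrees. Sogan and Rebafka also note that no motif separates $u$ from $1-u$ in $W(u,v)=|u-v|$, and ask whether symmetries are the only obstruction. For pure graphons and the family of all motifs, Lovász and Szegedy (2015) proved that they are.

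Two questions remain before signatures can replace degrees. Which graphons are identified by their signatures? And can a short list of motifs, chosen in advance, be enough? The second question is the practical one, since only small motifs can be counted and most graphons of interest have infinite rank.

In this work we answer both questions for a generic latent distribution. The function $W$ is arbitrary and is never perturbed, so the results apply to structured models such as distance kernels and random geometric graphs. Theorem 3.1 shows that the spectral hypothesis above holds for every graphon under almost every latent density. Theorem 3.3, the main result, shows that the degree of a position and the first $2d+1$ moments of its neighbours' degrees identify it in every graphon of dimension at most $d$. Theorem 3.5 shows that this number of motifs is optimal within a factor of two. Section 4 gives the statistical consequences.

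Our dimension count follows the embedding theorems of Takens (1981), Sauer et al. (1991) and Barański et al. (2020); see Amir et al. (2023) for a version with random neural features. In those results the observables can be perturbed. Here both the observables and the kernel are fixed, and the difficulty is to show that changing the latent density moves the signature in enough directions. We obtain this from a Wronskian identity that expresses the symmetry of $W$ (Lemma A.2). Keriven et al. (2021) prove separation results for graph neural networks on several particular kernels, under conditions on the latent distribution. Neighbours' degrees are also a standard tool in graph matching (Ding et al., 2021), where the information comes from fluctuations that vanish in the graphon limit.

## 2. Preliminaries

### 2.1 Graphons and their dimension

Let $\Omega$ be a compact metric space with a Borel probability measure $\mu$. The standard case is $[0,1]$ with Lebesgue measure. A graphon is a symmetric Borel function $W:\Omega^2\to[0,1]$. The *connectivity profile* of $u$ is $w_u=W(u,\cdot)\in L^1(\mu)$, and $u,v$ are *twins* if $w_u=w_v$.

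Let $R$ be the closure in $L^2(\mu)$ of the range of the operator $f\mapsto\int W(\cdot,y)f(y)\,d\mu(y)$, and put
$$\Omega_W=\{u\in\Omega: w_u\in R\}.$$
The space $R^\perp$ is the kernel of this operator. Testing $w_u$ against a countable dense subset of the kernel shows that $\mu(\Omega_W)=1$. If $W$ is continuous and $\mu$ has full support, then $\Omega_W=\Omega$.

**Definition 2.1 (Dimension).** The dimension of $W$ is the Hausdorff dimension, in $L^1(\mu)$, of
$$J=\{w_u:u\in\Omega_W\}.$$

The metric space of profiles was studied by Lovász and Szegedy (2010). A block model has dimension $0$, and a graphon of rank $m$ has dimension at most $m$. An $\alpha$-Hölder graphon on $[0,1]^d$, with $\alpha\le1$, has dimension at most $d/\alpha$. These bounds also hold for the upper box-counting dimension of $J$.

### 2.2 Generic latent distributions

For a bounded function $h$, let $\mu_h$ be the probability measure proportional to $e^h\mu$. Null sets, twins and dimension are the same for $\mu_h$ as for $\mu$.

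**Definition 2.2 (Random tilt).** Let $h_1,h_2,\dots$ span a dense subspace of $C(\Omega)$. Let $a_1,a_2,\dots$ be independent real random variables with Lebesgue densities, such that $\sum_j|a_j|\,\|h_j\|_\infty<\infty$ almost surely. We call $h=\sum_ja_jh_j$ a *random tilt*. A property holds for *almost every latent distribution* if, for every random tilt, it holds for $\mu_h$ with probability one.

A random tilt can be as small as we like in the uniform norm. In a block model, it perturbs the block proportions and leaves the connection probabilities unchanged. On $[0,1]$, it amounts to keeping uniform positions and replacing $W$ by $W(H^{-1}(u),H^{-1}(v))$, where $H$ is the distribution function of $\mu_h$.

### 2.3 Rooted motif signatures

For a finite simple graph $F$ with root $o$, the rooted density at $u$ is
$$t_h(F)(u)=\int\prod_{\{a,b\}\in E(F)}W(u_a,u_b)\prod_{a\ne o}d\mu_h(u_a),\qquad u_o=u .$$
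The signature of $u$ for a family $\mathcal F$ is $(t_h(F)(u))_{F\in\mathcal F}$. Twins always have the same signature.

**Definition 2.3 (Identifiability).** The family $\mathcal F$ *identifies latent positions* if, for almost every $u$, each $v\in\Omega_W$ with the same signature as $u$ is a twin of $u$. It identifies them *everywhere* if this holds for all $u\in\Omega_W$.

For a twin-free graphon, either property implies that the signature is injective on a set of full measure. This is the condition of Sogan and Rebafka (2026).

## 3. Identifiability under a generic latent distribution

### 3.1 Arbitrary graphons

Let $P_k^\bullet$ be the path on $k$ nodes, rooted at an end.

**Theorem 3.1 (Rooted paths).** Let $W$ be any graphon. For almost every latent distribution $\mu_h$, the following hold.

1. Every nonzero eigenvalue of the operator with kernel $W$ on $L^2(\mu_h)$ is simple, and its eigenfunction has nonzero mean.
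2. The family $\{P_k^\bullet:k\ge2\}$ identifies latent positions everywhere.

Thus the spectral hypothesis of Bickel et al. (2011) and of Sogan and Rebafka (2026) excludes no kernel. It only excludes a null set of latent distributions. In infinite rank, however, the spectral argument needs infinitely many paths.

### 3.2 Finite-dimensional graphons

**Definition 3.2 (Broom signature).** The *broom* $B_k^\bullet$ is the tree with $k$ edges in which the root has a single neighbour, and this neighbour has $k-1$ further leaves. If $g(y)=\int W(y,z)\,d\mu_h(z)$ is the degree function, its rooted density is
$$b_k(u)=\int W(u,y)\,g(y)^{k-1}\,d\mu_h(y).$$
We write $\Phi_K=(b_1,\dots,b_K)$.

Here $b_1=g$. When $g(u)>0$, the ratio $b_{k+1}(u)/b_1(u)$ is the $k$th moment of the degree of a random neighbour of $u$.

**Theorem 3.3 (A universal finite family).** Let $W$ be any graphon and let $d\ge0$ be an integer. For almost every latent distribution, the following hold.

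1. If $W$ has dimension at most $d$, then $B_1^\bullet,\dots,B_{2d+2}^\bullet$ identify latent positions.
2. If $J$ has upper box-counting dimension at most $d$, then $B_1^\bullet,\dots,B_{4d+2}^\bullet$ identify latent positions everywhere.

**Remark 3.4.** Separating one given pair of non-twins is easy, since a random tilt gives them different degrees. Identifiability requires separating $u$ from a $d$-dimensional continuum of competitors at once. The proof shows that, for each competitor, equality of $2r$ broom densities imposes at least $r$ independent conditions on the tilt. Taking $r=d+1$ rules out all competitors together.

### 3.3 The number of motifs

**Theorem 3.5 (Lower bounds).** Let $d\ge1$.

1. Let $W(u,v)=(1+\langle u,v\rangle)/2$ on the sphere $S^d$ with its uniform measure. This graphon is twin-free and has dimension $d$. For every $\mu_h$ and every family of $d$ rooted motifs, the signature is not injective on any set of full measure.
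2. There is a continuous twin-free graphon, with $J$ of box-counting dimension $d$, for which no family of $2d$ rooted motifs identifies latent positions everywhere, under any $\mu_h$.

The smallest universal family in dimension $d$ therefore has between $d+1$ and $2d+2$ members. For identifiability everywhere, it has between $2d+1$ and $4d+2$. In particular, no finite family works in all dimensions.

### 3.4 A canonical representative

A monotone degree function selects one representative of a graphon. The broom signature does the same on $[0,1]^K$.

**Corollary 3.6.** Suppose that the first $K$ brooms identify latent positions under $\mu_h$, and let $\nu$ be the law of $\Phi_K(U)$ for $U\sim\mu_h$. There is a graphon $W^{\rm can}$ on $([0,1]^K,\nu)$ such that
$$W(u,v)=W^{\rm can}\bigl(\Phi_K(u),\Phi_K(v)\bigr)\quad\text{almost everywhere.}$$
The pair $(\nu,W^{\rm can})$ is determined, up to null sets, by the homomorphism densities of trees of diameter at most five.

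In general, tree densities determine a graphon only up to fractional isomorphism (Grebík and Rocha, 2022). Two models covered by the corollary that have the same tree densities generate the same random graphs.

## 4. Empirical broom signatures

Fix $h$. Draw $U_1,\dots,U_n$ independently from $\mu_h$. Given these, draw independent edges $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(\rho W(U_i,U_j))$ for $i<j$, where $\rho=\rho_n\in(0,1]$ is known. Let $D_j$ be the degree of node $j$, and let $(x)_k$ denote the falling factorial. The empirical rooted densities of the brooms are
$$\widehat b_k(i)=\frac1{\rho^k(n-1)_k}\sum_{j\ne i}A_{ij}\,(D_j-1)_{k-1},\qquad \widehat\Phi_i=\bigl(\widehat b_1(i),\dots,\widehat b_K(i)\bigr).$$
Two passes over the edges compute all of them. Because brooms are trees, the usual second-moment bound is useful at any diverging average degree.

**Proposition 4.1.** If $n>K$ and $n\rho\ge1$, then
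$$\mathbb E\,\bigl\|\widehat\Phi_i-\Phi_K(U_i)\bigr\|^2\le \frac{C_K}{n\rho}.$$

For smooth models, distances between signatures are comparable to latent distances.

**Theorem 4.2 (Recovery of the latent geometry).** Let $W$ be a twin-free $C^2$ graphon on $[0,1]^d$ with Lebesgue measure. Assume that the derivative $\partial_eW(u,\cdot)$ in the first variable is a nonzero function for every $u$ and every unit vector $e$. Let $K=4d+2$. For almost every latent distribution there is $\Lambda<\infty$ such that
$$\Lambda^{-1}\|u-v\|\le\|\Phi_K(u)-\Phi_K(v)\|\le\Lambda\|u-v\|\qquad\text{for all }u,v.$$
Consequently, for $n>K$ and $n\rho\ge1$,
$$\Lambda^{-1}\|U_i-U_j\|-\varepsilon_{ij}\le\|\widehat\Phi_i-\widehat\Phi_j\|\le\Lambda\|U_i-U_j\|+\varepsilon_{ij},\qquad \mathbb E\,\varepsilon_{ij}^2\le\frac{4C_K}{n\rho}.$$

Estimating the canonical representative needs no smoothness. Partition $\mathbb R^K$ into cubes of side $\delta=(n\rho)^{-1/(8K)}$, with an independent uniform shift of the grid. For cells $a,b$, put
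$$\widehat\pi_a=\frac1n\sum_i\mathbf 1\{\widehat\Phi_i\in a\},\qquad \widehat e_{ab}=\frac1{\rho n^2}\sum_{i\ne j}A_{ij}\mathbf 1\{\widehat\Phi_i\in a,\ \widehat\Phi_j\in b\}.$$
Let $\widehat W=\min\{1,\widehat e_{ab}/(\widehat\pi_a\widehat\pi_b)\}$ on $a\times b$, with $0/0=0$.

**Corollary 4.3 (Canonical estimation).** Let $W$ have dimension at most $d$, and let $K=2d+2$. For almost every latent distribution,
$$\mathbb E\,\|\widehat W-W^{\rm can}\|_{L^1(\nu\otimes\nu)}\longrightarrow0\qquad\text{whenever } n\rho\to\infty .$$

This loss involves no relabelling, so estimates from different graphs can be compared directly.

## 5. Examples

### 5.1 The distance graphon

Let $W(u,v)=|u-v|$ on $[0,1]$. If $H$ is the distribution function of $\mu_h$, then $g'=2H-1$. The degree decreases up to the median and then increases, so it fails to identify positions under every $\mu_h$. Under the uniform law, all motifs together fail as well. By Theorem 3.3, four brooms succeed under almost every latent distribution. The same four motifs work for every piecewise Lipschitz graphon on $[0,1]$.

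### 5.2 Geometric graphs

Let $W(u,v)=\mathbf 1\{\|u-v\|\le r\}$ on $[0,1]^d$. This kernel is discontinuous, but $\|w_u-w_v\|_1\le C\|u-v\|$. It has dimension at most $d$, so Theorem 3.3 and Corollary 4.3 apply. The Gaussian kernel $\exp(-\|u-v\|^2)$ has infinite rank and also satisfies the assumptions of Theorem 4.2.

## 6. Discussion

Under a generic latent distribution, every graphon is identified by its rooted signatures up to twins. The number of motifs needed is controlled by the dimension of the set of profiles, however large the rank. In dimension $d$, one list of $2d+2$ trees serves for all kernels.

Genericity cannot be removed, as the distance graphon shows. The theorems do not decide whether one prescribed distribution is exceptional, and the constant $\Lambda$ must grow as a symmetric model is approached. We also leave open the exact size of the smallest universal family, which lies between $d+1$ and $2d+2$.

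## Appendix A. Proofs of theoretical results

Replacing $\mu_h$ by $e^h\mu$ multiplies each rooted density by a positive constant and does not affect identifiability. In Sections A.1 and A.2 we use this unnormalized measure, and write
$$\langle f,f'\rangle_h=\int ff'e^h\,d\mu,\qquad (T_hf)(u)=\langle w_u,f\rangle_h,\qquad g_h=T_h\mathbf 1 .$$
The operator $T_h$ is compact on $L^2(\mu)$ and self-adjoint for $\langle\cdot,\cdot\rangle_h$. The closure of its range is $R$. It depends analytically on $h\in L^\infty(\mu)$, and its derivative in the direction $q$ is $f\mapsto T_h(qf)$.

Fix a random tilt, and let $\partial_j$ denote the derivative in the direction $h_j$. We use the following standard fact twice.

**Lemma A.1.** Let $\Gamma$ be real analytic and not identically zero on a connected open set $O\subset C(\Omega)$. Then $\mathbb P(h\in O,\ \Gamma(h)=0)=0$.

*Proof.* At any zero of $\Gamma$, some derivative of $\Gamma$ is nonzero. Since the $h_j$ span a dense subspace, some $\partial_{j_1}\cdots\partial_{j_k}\Gamma$ is nonzero there. Taking $k$ minimal shows that the zero set is covered by countably many sets $\{G=0,\ \partial_jG\ne0\}$, where $G$ is $\Gamma$ or one of its iterated derivatives. Such a set meets each line parallel to $h_j$ in countably many points. Conditioning on all coefficients except $a_j$ shows that it has probability zero. ∎

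### A.1 Proof of Theorem 3.1

Call $h$ *bad* if $T_h$ has an eigenfunction $\phi$ with nonzero eigenvalue and $\langle\phi,\mathbf 1\rangle_h=0$. An eigenspace of dimension at least two contains a nonzero function orthogonal to $\mathbf 1$. Part 1 therefore says that $h$ is almost surely not bad.

**Step 1: reduction to an open set of bad tilts.** Let $I$ be a compact interval with rational endpoints and $0\notin I$. The set $O_I$ of $h\in L^\infty$ for which neither endpoint is an eigenvalue of $T_h$ is open. On $O_I$, the spectral projection $\Pi_h$ for $I$ is a contour integral of the resolvent. It is therefore analytic in $h$ and has locally constant finite rank $m$ (Kato, 1966).

For $m\ge1$, let $\Gamma(h)$ be the Gram determinant, for $\langle\cdot,\cdot\rangle_h$, of
$$\Pi_h\mathbf 1,\quad T_h\Pi_h\mathbf 1,\quad\dots,\quad T_h^{m-1}\Pi_h\mathbf 1 .$$
Their span is invariant under $T_h$. Hence $\Gamma(h)=0$ exactly when some eigenfunction with eigenvalue in $I$ is orthogonal to $\mathbf 1$.

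Cover $O_I\cap C(\Omega)$ by countably many open balls of $C(\Omega)$, chosen so that the $L^\infty$ balls with the same centres and radii lie in $O_I$. By Lemma A.1, it suffices to show that $\Gamma$ does not vanish identically on any such ball.

Suppose that it does. By Lusin's theorem, each element of the corresponding $L^\infty$ ball is a bounded almost-everywhere limit of continuous functions from the ball. Along such a sequence the operators converge in Hilbert–Schmidt norm, so $\Gamma$ converges. Thus $\Gamma=0$ on the whole $L^\infty$ ball.

**Step 2: simple eigenvalues.** We use the classical splitting argument for generic spectra (compare Uhlenbeck, 1976). Choose $h_*$ in this ball with the largest number of distinct eigenvalues in $I$. Near $h_*$, none of these eigenvalues can split. Each continues as an analytic eigenvalue $\lambda$, with an analytic eigenprojection $P$.

Differentiate $T_hP=\lambda P$ in a direction $q\in L^\infty$, and multiply on the left by $P$. This gives
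$$\lambda\,PqP=\dot\lambda\,P .$$
If $\phi,\tilde\phi$ were orthonormal in the range of $P$, we would have $\langle q\phi,\tilde\phi\rangle_h=0$ and $\langle q\phi,\phi\rangle_h=\langle q\tilde\phi,\tilde\phi\rangle_h$ for every $q$. Then $\phi\tilde\phi=0$ and $\phi^2=\tilde\phi^2$, which is impossible. So all these eigenvalues are simple.

Since $\Gamma=0$, the product of the analytic functions $\langle P\mathbf 1,\mathbf 1\rangle_h$ over these eigenvalues vanishes near $h_*$. One factor must vanish identically. We obtain a simple eigenvalue $\lambda_h\ne0$ and an eigenfunction $\phi_h$, both analytic in $h$, such that
$$\langle\phi_h,\mathbf 1\rangle_h=0\qquad\text{for all }h\text{ near }h_*\text{ in }L^\infty.\tag{1}$$

**Step 3: a support condition.** Fix $h$ near $h_*$ and drop the subscript. By (1) and the Fredholm alternative, there is $\psi$ with
$$(\lambda-T)\psi=\mathbf 1,\qquad\langle\psi,\phi\rangle=0 .$$
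Differentiating the eigenvalue equation and (1) in the direction $q$ gives
$$(\lambda-T)\dot\phi=T(q\phi)-\dot\lambda\phi,\qquad \langle q\phi,\mathbf 1\rangle+\langle\dot\phi,\mathbf 1\rangle=0 .$$
The first identity yields $\langle\dot\phi,\mathbf 1\rangle=\langle(\lambda-T)\dot\phi,\psi\rangle=\langle q\phi,T\psi\rangle$. The second then becomes
$$0=\langle q\phi,\mathbf 1+T\psi\rangle=\lambda\langle q\phi,\psi\rangle .$$
As $q$ is arbitrary, $\phi\psi=0$ almost everywhere.

**Step 4: contradiction.** Now let $T,\lambda,\phi$ refer to $h_*$, and let $S=\{\phi\ne0\}$. This set has positive measure. For real $t$ near $1$, consider the tilt $h_*+(\log t)\mathbf 1_{S^c}$. Since $\phi$ vanishes on $S^c$, the pair $(\lambda,\phi)$ is still an eigenpair, and it is the one followed in (1). Step 3 gives a function $\psi_t$ that vanishes on $S$ and satisfies
$$\lambda\psi_t-tT\psi_t=\mathbf 1 .$$
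Put $T'=\mathbf 1_{S^c}T\mathbf 1_{S^c}$. Restricting this equation to $S^c$ and to $S$ gives
$$(\lambda-tT')\psi_t=\mathbf 1_{S^c},\qquad -t\,\mathbf 1_ST\psi_t=\mathbf 1_S .$$
Because $T'$ is compact, the function
$$t\longmapsto-t\,\mathbf 1_S\,T(\lambda-tT')^{-1}\mathbf 1_{S^c}$$
is holomorphic outside a closed discrete subset of $\mathbb C$ that does not contain $0$. It equals $\mathbf 1_S$ at the real points of its domain near $1$, and hence throughout its domain. But it vanishes at $t=0$. This contradiction proves part 1.

**Step 5: paths.** Suppose that $h$ is not bad. Let $(\lambda_j,\phi_j)$ be the normalized eigenpairs with $\lambda_j\ne0$; the $\phi_j$ form an orthonormal basis of $R$. If $u,v\in\Omega_W$ have the same path densities, then $\Delta=w_u-w_v\in R$ satisfies
$$0=\langle\Delta,T_h^k\mathbf 1\rangle_h=\sum_j\lambda_j^k\,\langle\Delta,\phi_j\rangle_h\langle\phi_j,\mathbf 1\rangle_h\qquad(k\ge0).$$
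The finite signed measure $\sum_j\langle\Delta,\phi_j\rangle_h\langle\phi_j,\mathbf 1\rangle_h\,\delta_{\lambda_j}$ has compact support and zero moments, so it is zero. The $\lambda_j$ are distinct and $\langle\phi_j,\mathbf 1\rangle_h\neq0$. Hence every $\langle\Delta,\phi_j\rangle_h$ vanishes, and $\Delta=0$. ∎

### A.2 Proof of Theorem 3.3

Fix an integer $r\ge1$. Let $\mathcal P$ be the space of real polynomials of degree less than $2r$. For $c\in\mathcal P$ and $\Delta\in L^1(\mu)$, set
$$Q_c(h,\Delta)=\int\Delta\,c(g_h)\,e^h\,d\mu .$$
Two positions $u,v$ have the same first $2r$ broom densities exactly when $Q_c(h,w_u-w_v)=0$ for all $c\in\mathcal P$.

The map $Q_c$ is smooth on $C(\Omega)\times L^1(\mu)$. The derivative of $g_h$ in the direction $q$ is $T_hq$. For $\Delta\in L^2(\mu)$, the derivative of $Q_c$ in this direction is therefore
$$\langle\Delta c(g_h),q\rangle_h+\langle\Delta c'(g_h),T_hq\rangle_h=\langle Lc,q\rangle_h,\tag{2}$$
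where
$$Lc=\Delta\,c(g_h)+T_h\bigl(\Delta\,c'(g_h)\bigr).$$
The next lemma holds for every kernel and every $h$.

**Lemma A.2 (Wronskian bound).** Let $\Delta\in L^2(\mu)$. If $L:\mathcal P\to L^2(\mu)$ has rank less than $r$, then there is a nonzero polynomial $s$ of degree at most $2r-2$ such that $\Delta\,s(g_h)=0$ almost everywhere.

*Proof.* Write $g=g_h$. If $La=Lc=0$, the self-adjointness of $T_h$ gives
$$\langle\Delta a'(g),\Delta c(g)\rangle_h=-\langle\Delta a'(g),T_h(\Delta c'(g))\rangle_h=\langle\Delta a(g),\Delta c'(g)\rangle_h .$$
Equivalently,
$$\int\Delta^2\,(a'c-ac')(g)\,e^h\,d\mu=0.\tag{3}$$
The polynomials of degree at most $2r-2$ form a space of dimension $2r-1$. On this space the linear map $s\mapsto(Ls,L(xs))$ has rank at most $2r-2$, so its kernel contains some $s\ne0$. Take $a(x)=xs(x)$ and $c=s$. Then $a'c-ac'=s^2$, and (3) reads $\int\Delta^2s(g)^2e^h\,d\mu=0$. ∎

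The alternative left by this lemma is excluded on a single event that does not depend on $\Delta$.

**Lemma A.3.** Almost surely, the following holds for all $\Delta\in R\setminus\{0\}$. If $Q_c(h,\Delta)=0$ for all $c\in\mathcal P$, then $L$ has rank at least $r$.

*Proof.* If $y,y'$ are not twins, the function $h\mapsto g_h(y)-g_h(y')$ is analytic. Its derivative at $0$ is the nonzero functional $q\mapsto\int(w_y-w_{y'})q\,d\mu$. Lemma A.1 and Fubini's theorem show that, almost surely,
$$(\mu\otimes\mu)\{(y,y'):g_h(y)=g_h(y'),\ w_y\ne w_{y'}\}=0 .$$
Fix such an $h$. Every level set of $g_h$ of positive measure then lies, up to a null set, in one twin class. Functions in the range of $T_h$ are constant on twin classes. Passing to limits, each element of $R$ is almost everywhere constant on each such level set.

Suppose that $\Delta\in R$, that all $Q_c(h,\Delta)$ vanish, and that $L$ has rank less than $r$. Let $t_1,\dots,t_m$, with $m\le2r-2$, be the distinct real roots of the polynomial $s$ from Lemma A.2. Then $\Delta$ vanishes almost everywhere outside the sets $S_i=\{g_h=t_i\}$, and is almost everywhere constant on each of them. Choose $c\in\mathcal P$ equal to $1$ at $t_i$ and to $0$ at the other roots. This gives $\int_{S_i}\Delta e^h\,d\mu=0$, so $\Delta=0$ almost everywhere on $S_i$. Hence $\Delta=0$. ∎

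**Proposition A.4.** Let $\mathcal D\subset R\setminus\{0\}$ have Hausdorff dimension less than $r$ in $L^1(\mu)$. Almost surely, there is no $\Delta\in\mathcal D$ with $Q_c(h,\Delta)=0$ for all $c\in\mathcal P$.

*Proof.* Work on the event of Lemma A.3, and suppose that such a $\Delta$ exists. Then $L$ maps some $r$ monomials $c_1,\dots,c_r$ to linearly independent functions. Since the $h_j$ span a dense subspace of $C(\Omega)$, formula (2) gives indices $j_1,\dots,j_r$ such that
$$Q_{c_1}(h,\Delta)=\dots=Q_{c_r}(h,\Delta)=0,\qquad \det\bigl(\partial_{j_l}Q_{c_i}(h,\Delta)\bigr)_{i,l\le r}\ne0.\tag{4}$$
There are countably many choices of monomials and indices. It suffices to fix one choice and show that, with probability one, (4) has no solution $\Delta\in\mathcal D$.

For this purpose, enlarge $\mathcal D$ to a Borel subset of $L^1(\mu)$ with the same dimension. The event that (4) has a solution is then the projection of a Borel set in a product of Polish spaces. It is universally measurable, so Fubini's theorem applies to it.

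Condition on all coefficients of the tilt except $x=(a_{j_1},\dots,a_{j_r})$. The functions $Q_{c_i}$ define a $C^1$ map
$$G:\mathbb R^r\times L^1(\mu)\to\mathbb R^r .$$
At a solution of (4), $G=0$ and $\partial_xG$ is invertible. By the implicit function theorem, the nearby zeros of $G$ form a graph $x=\xi(\Delta)$ with $\xi$ Lipschitz. The space $\mathbb R^r\times L^1(\mu)$ is separable, so countably many such graphs cover all solutions.

The exceptional values of $x$ thus lie in a countable union of Lipschitz images of subsets of $\mathcal D$. This union has Hausdorff dimension less than $r$, and so is Lebesgue-null in $\mathbb R^r$. Since $x$ has a density, the conditional probability is zero. ∎

*Proof of part 1.* Take $r=d+1$. Let $\widetilde J\subset R$ be a Borel subset of $L^1(\mu)$ that contains $J$ and has dimension at most $d$. For a fixed $u\in\Omega_W$, apply Proposition A.4 to
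$$\mathcal D_u=\{w_u-w:w\in\widetilde J\}\setminus\{0\}.$$
The set of pairs $(u,h)$ for which all $Q_c(h,\cdot)$ vanish at some element of $\mathcal D_u$ is again a projection of a Borel set. Each of its sections at fixed $u$ has probability zero. By Fubini's theorem, its section at $h$ is almost surely $\mu$-null. Outside this section, $\Phi_{2d+2}(u)=\Phi_{2d+2}(v)$ implies $w_u=w_v$ for every $v\in\Omega_W$.

*Proof of part 2.* The set $J-J$ is a Lipschitz image of $J\times J$. Its upper box-counting dimension, and hence its Hausdorff dimension, is at most $2d$. Apply Proposition A.4 to $(J-J)\setminus\{0\}$ with $r=2d+1$. ∎

### A.3 Proof of Theorem 3.5

*Part 1.* The map $u\mapsto w_u$ is the restriction of an injective affine map. So $W$ is twin-free and has dimension $d$. Every rooted density is a polynomial in $u$, whatever the latent distribution. A family of $d$ motifs thus gives a smooth map $\Phi:S^d\to\mathbb R^d$. Let $X\subset S^d$ have full measure, and let $k$ be the largest rank of $D\Phi$.

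If $k<d$, the rank equals $k$ on a nonempty open set. By the constant rank theorem, $\Phi$ depends only on $k$ coordinates in some chart. By Fubini's theorem, $X$ meets some fibre in more than one point.

If $k=d$, the image of $\Phi$ has positive Lebesgue measure. The critical values form a null set by Sard's theorem, and $\Phi(S^d\setminus X)$ is null because $\Phi$ is Lipschitz. So some regular value has a nonempty preimage contained in $X$. All regular values have the same number of preimages modulo two (Milnor, 1965, §4), and values outside the compact image have none. This preimage therefore has at least two points.

In both cases $\Phi$ is not injective on $X$.

*Part 2.* Let $\Omega\subset\mathbb R^{2d+3}$ be the union of the $d$-dimensional faces of the standard $(2d+2)$-simplex. Give it normalized $d$-dimensional volume, and let $W(u,v)=\langle u,v\rangle$. The map $u\mapsto w_u$ is linear and injective. So $W$ is twin-free, $\Omega_W=\Omega$, and $J$ has box-counting dimension $d$. All rooted densities are continuous. The van Kampen–Flores theorem states that there is no continuous injection of $\Omega$ into $\mathbb R^{2d}$ (Matoušek, 2003, Chapter 5). ∎

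### A.4 Proof of Corollary 3.6

On a set of full measure, $\Phi_K(u)$ determines $w_u$. By Lusin's theorem, this set contains increasing compact sets $C_n$, with measures tending to one, on which $u\mapsto w_u\in L^1$ is continuous. The signature is a continuous function of $w_u$. By compactness, $w_u$ is in turn a continuous function of $\Phi_K(u)$ on each $C_n$.

Hence $w_u$ is almost everywhere a Borel function of $\Phi_K(u)$. So is each eigenfunction with nonzero eigenvalue, since $\phi(u)=\lambda^{-1}\int w_u\phi\,d\mu_h$. The $L^2$ expansion $W=\sum_j\lambda_j\phi_j\otimes\phi_j$ now gives the factorization through $\Phi_K$.

A monomial in $\Phi_K(u)$ is the rooted density of a tree of depth at most two, obtained by gluing brooms at their roots. The moments of $\nu$ are the homomorphism densities of these trees. The moments of the measure $W^{\rm can}\,d(\nu\otimes\nu)$ are the densities of two such trees with their roots joined by an edge. All these trees have diameter at most five. Both measures have compact support, so their moments determine them, and $W^{\rm can}$ is the Radon–Nikodym derivative of the second with respect to $\nu\otimes\nu$. ∎

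### A.5 Proof of Proposition 4.1

There are $(n-1)_k$ injective placements of $B_k^\bullet$ with root $i$. The statistic $\widehat b_k(i)$ is the average, over these placements, of $\rho^{-k}$ times the indicator that all $k$ edges are present. Given $U_i$, each term has mean $b_k(U_i)$, and placements with no common non-root node are independent.

Suppose that two placements share $s\ge1$ non-root nodes. Their common edges form a forest on $s+1$ nodes, so there are at most $s$ of them. The conditional covariance of the two terms is therefore at most $\rho^{-s}$. Such pairs make up a fraction $O(n^{-s})$ of all pairs. Thus
$$\operatorname{Var}\bigl(\widehat b_k(i)\mid U_i\bigr)\le C\sum_{s=1}^k(n\rho)^{-s}\le\frac{Ck}{n\rho},$$
where $C$ depends only on $k$. Summing over $k\le K$ completes the proof. ∎

### A.6 Proof of Theorem 4.2

Here $\Omega_W=\Omega$. For interior $u$, the function $\partial_eW(u,\cdot)$ is a uniform limit of difference quotients of profiles, so it belongs to $R$. By continuity, this also holds on the boundary. The set
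$$\mathcal D=\{w_u-w_v:u\ne v\}\cup\{\partial_eW(u,\cdot):u\in\Omega,\ \|e\|=1\}$$
therefore lies in $R\setminus\{0\}$. Since $W$ is $C^2$, it has Hausdorff dimension at most $2d$. Proposition A.4, with $r=2d+1$, shows that almost surely $\Phi_K$ is injective and $\partial_e\Phi_K(u)\ne0$ for all $u$ and all unit vectors $e$.

The upper bound holds because $\Phi_K$ is $C^1$. If the lower bound failed, there would be $u_n\ne v_n$ with
$$\|\Phi_K(u_n)-\Phi_K(v_n)\|/\|u_n-v_n\|\to0 .$$
Along a subsequence, $u_n\to u$, $v_n\to v$ and $(u_n-v_n)/\|u_n-v_n\|\to e$. If $u\ne v$, then $\Phi_K(u)=\Phi_K(v)$. If $u=v$, then $\partial_e\Phi_K(u)=0$. Both are excluded.

The last assertion follows from Proposition 4.1, with
$$\varepsilon_{ij}=\|\widehat\Phi_i-\Phi_K(U_i)\|+\|\widehat\Phi_j-\Phi_K(U_j)\|.\qquad∎$$

### A.7 Proof of Corollary 4.3

By Theorem 3.3 and Corollary 3.6, $W^{\rm can}$ exists for almost every latent distribution. Fix such a distribution. Put
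$$\pi_a=\nu(a),\qquad e_{ab}=\int_{a\times b}W^{\rm can}\,d(\nu\otimes\nu),$$
and let $\overline W=e_{ab}/(\pi_a\pi_b)$ on $a\times b$. Averaging over cells is a contraction of $L^1(\nu\otimes\nu)$, and continuous functions are dense in this space. Hence $\|\overline W-W^{\rm can}\|_1\to0$ as $\delta\to0$, uniformly in the shift of the grid.

Both $\widehat W$ and $\overline W$ take values in $[0,1]$, and on $a\times b$,
$$\widehat\pi_a\widehat\pi_b\,|\widehat W-\overline W|\le|\widehat e_{ab}-e_{ab}|+|\widehat\pi_a\widehat\pi_b-\pi_a\pi_b| .$$
It follows that
$$\|\widehat W-\overline W\|_1\le\sum_{a,b}|\widehat e_{ab}-e_{ab}|+4\sum_a|\widehat\pi_a-\pi_a|.\tag{5}$$

Call node $i$ *misplaced* if $\widehat\Phi_i$ and $\Phi_K(U_i)$ lie in different cells. By the random shift and Proposition 4.1, this has probability
$$\eta\le C\delta^{-1}(n\rho)^{-1/2}\longrightarrow0 .$$
Replace every $\widehat\Phi_i$ by $\Phi_K(U_i)$ in the right side of (5). In expectation, the second sum changes by at most $2\eta$. The first changes by at most
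$$\frac4{\rho n^2}\sum_i\mathbb E\bigl[D_i\mathbf 1\{i\text{ misplaced}\}\bigr]\le4\sqrt{2\eta},$$
by the Cauchy–Schwarz inequality and $\mathbb ED_i^2\le2(n\rho)^2$.

After this replacement, only the $O(\delta^{-2K})$ terms whose cells meet $[0,1]^K$ can be nonzero. Given the grid, each estimator in these terms has bias at most $1/n$ and variance $O(n^{-1}+(n^2\rho)^{-1})=O(n^{-1})$. Their total expected contribution is $O(\delta^{-2K}n^{-1/2})=O(n^{-1/4})$. The expectation of (5) therefore tends to zero. ∎
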